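# Same Interval, Shorter Proof: Coverage for Spatial Associations with Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Environmental and health studies often ask how a binary or count outcome changes with a covariate at places where the outcome was not measured. Burt, Berlinghieri, and Broderick give a confidence interval for such an association that is asymptotically conservative even when the fitted model is wrong and the locations are not random. Their proof develops limit theory for the whole estimator through more than a dozen intermediate statements. We give a short, self-contained proof that needs no limit for either the bias or the covariance. Its core is one Taylor expansion, one second-moment bound, and one scalar central limit theorem. It covers every case that the original argument covers, along with repeated locations, spherical domains, and a wider range of tuning sequences. The original argument uses Euclidean geometry and a positive limiting variance, although the theorem lists neither. We show that the statement is false if either condition is simply dropped, and we give a widened interval that needs neither.

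## 1 Introduction

A health agency may want to know how disease prevalence varies with air pollution in a few particular cities, using records gathered elsewhere. A coefficient in a generalized linear model (GLM) is a natural summary. But the model is rarely correct, and the sites are rarely a random sample. Together these two facts create a bias that the usual standard errors ignore.

Burt et al. (2025a) bound this bias for linear regression by assuming that the mean response is Lipschitz in space. Burt et al. (2025b) extend the approach to GLMs. They average the responses near each target, fit the GLM to the averages, and add a worst-case bias allowance to a normal interval. Their main result, Theorem 2, says that the interval is asymptotically conservative as training locations accumulate at the targets.

The only proof we know of is theirs (Appendices D and E). It first establishes consistency. It then splits the variance estimator into three sums and analyzes the mean and variance of each. Finally, it derives a multivariate normal limit, passes this limit through the delta method, and substitutes estimates for the bias and covariance. In the present work, we show that coverage can be proved without most of this limit theory.

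Our tools come from earlier work. For linear estimators, Armstrong and Kolesár (2020, 2021), building on Donoho (1994), obtain coverage by pairing a finite-sample bias bound with a central limit theorem for the noise alone. We follow that principle. Noack and Rothe (2024) discuss bias-aware inference for a nonlinear functional. Abadie and Imbens (2006) analyze nearest-neighbor variance estimators. The bound on how many points can share a Euclidean nearest neighbor is classical (Stone, 1977; Bickel and Breiman, 1983), and we separate repeated from unrepeated points as Azadkia and Chatterjee (2021) do. Counting overlapping pairs is a standard way to bound a variance, and Burt et al. (2025b) use it for one of their three sums. Our three preliminary lemmas, and our use of the separation between targets, streamline steps in their paper. Our contribution is a shorter route through these tools, together with examples showing which hypotheses the theorem needs.

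## 2 Setup and Background

We recall the setting of Burt et al. (2025b) and keep their numbering of the assumptions.

### 2.1 Data-Generating Process

Training locations $S_1,S_2,\dots$ and target locations $S^\star_1,\dots,S^\star_M$ are fixed points of a metric space $(\mathcal S,d)$. Locations may repeat. At sample size $N$ we observe real responses $Y=(Y_1,\dots,Y_N)$ at the first $N$ training locations. At the targets we observe only covariates $X^\star_m\in\mathbb R^P$, which form the rows of $X^\star\in\mathbb R^{M\times P}$.

**Assumption 1.** The covariate at location $s$ is $\chi(s)$, for a fixed function $\chi$.

**Assumption 2.** The responses are independent, and a response at $s$ has mean $f(s)$.

**Assumption 3.** The function $f$ is $L$-Lipschitz.

**Assumption 4.** A response at $s$ has variance $\rho^2(s)\le B_Y$.

**Assumption 5.** The function $\rho^2$ is continuous.

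**Assumption 6.** Every response has fourth central moment at most $C$.

### 2.2 Model and Estimand

The working model is an exponential family $c(y)\exp(\theta y-\kappa(\theta))$ with $\theta=x^{\mathsf T}\beta$, where $\kappa$ is smooth and convex. The responses need not follow this model. For $A\in\mathbb R^M$, define
$$
\tau(A)=\arg\max_{\beta\in\mathbb R^P}\{A^{\mathsf T}X^\star\beta-K(\beta)\},\qquad K(\beta)=\sum_{m=1}^M\kappa(X_m^{\star\mathsf T}\beta).
$$
The estimand maximizes the expected log-likelihood at the targets. It is $\beta^{\rm MLE}=\tau(A^\star)$, where $A^\star_m=f(S^\star_m)$.

**Assumption 7.** At $A=A^\star$ a maximizer exists, and the objective is strictly concave near it.

Throughout, we fix a coordinate $p$ and a level $\alpha\in(0,1)$. We write $\Phi$ for the standard normal distribution function and $z=\Phi^{-1}(1-\alpha/2)$.

## 3 Coverage for Misspecified GLMs Under Infill Asymptotics

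**Overview of Proof Strategy.** Three choices shorten the argument.

1. We expand $\tau$ around the *estimated* means. The bias term is then exactly the quantity that the interval allows for, so it can be removed before any distributional limit is taken.
2. We keep the squared differences in the variance estimator whole. Two of them are independent unless they share an observation, so one count replaces the analysis of three sums.
3. We normalize by the exact variance at sample size $N$. What remains is a scalar sum of independent errors. We need no joint normal limit and no limiting covariance matrix.

### 3.1 The Point Estimate

**Definition 1 (Infill Asymptotics).** Infill holds if every open ball centered at a target contains $S_n$ for infinitely many $n$.

Let $R_{N,t}$ be the largest, over the targets, of the distance from a target to its $t$th closest point among $S_1,\dots,S_N$. Given a positive sequence $a_t\to0$, the number of neighbors is
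$$
k_1=1,\qquad k_{N+1}=k_N+\mathbf 1\{R_{N+1,k_N+1}\le a_{k_N}\}.\tag{1}
$$
We suppress $N$ from now on, writing $k=k_N$ and $R=R_{N,k_N}$.

**Definition 2 (Nearest-Neighbor Estimate).** Let $J_m$ index the $k$ training locations closest to $S^\star_m$. Set $\Psi_{mn}=k^{-1}\mathbf 1\{n\in J_m\}$, $\hat A=\Psi Y$, and $\hat\beta=\tau(\hat A)$.

All ties, here and below, are broken uniformly at random, independently of each other and of the responses.

### 3.2 Asymptotically Conservative Confidence Intervals

**Definition 3 (Nearest-Neighbor Variance Estimate).** Let $\zeta(n)\in\{1,\dots,N\}\setminus\{n\}$ index the other training location closest to $S_n$. Let $\Lambda$ be diagonal, with $\Lambda_{nn}=\frac12(Y_n-Y_{\zeta(n)})^2$.

**The Interval.** Put $\hat w=\nabla\tau_p(\hat A)$, and let $\mathcal F_1$ be the set of 1-Lipschitz functions on $\mathcal S$. The interval is
$$
I_N=\big[\hat\beta_p-z\hat\sigma_p-\tilde B_p,\ \hat\beta_p+z\hat\sigma_p+\tilde B_p\big],\tag{2}
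$$
where
$$
\hat\sigma_p^2=\hat w^{\mathsf T}\Psi\Lambda\Psi^{\mathsf T}\hat w,\qquad
\tilde B_p=L\sup_{g\in\mathcal F_1}\Big|\sum_{m=1}^M\hat w_m\Big(\frac1k\sum_{n\in J_m}g(S_n)-g(S^\star_m)\Big)\Big|.
$$
This is Equation (6) of Burt et al. (2025b), written with the gradient weights of their Proposition E.2 so that the matrix dimensions agree. If $\hat\beta$ or $\hat w$ is undefined, we count the interval as missing the estimand.

**Conditions Used in the Original Proof.** Their Appendix E.2 assumes distinct training locations in Euclidean space. We need only the following consequence. The term "hub" follows Radovanović et al. (2009).

**Assumption 8 (No Hubs).** There is a constant $H$ such that $\sum_{n=1}^N\mathbb P(\zeta(n)=j)\le H$ for all $N\ge2$ and $j\le N$.

This assumption holds automatically in Euclidean space and on a sphere, even with repeated locations (Lemma 3).

Their Appendix E.4 divides by the limiting standard deviation, and so requires the next condition. Let $w=\nabla\tau_p(A^\star)$.

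**Assumption 9 (Nondegenerate Noise).** $\sum_{m=1}^M w_m^2\rho^2(S^\star_m)>0$.

Lemma 2 gives $w\ne0$, so positive variance at the targets suffices. For binary responses, it suffices that $0<f(S_m^\star)<1$ for every $m$.

**Main Result.** We prove the following in Appendix A.

**Theorem 1.** *Suppose infill and Assumptions 1–9 hold. Choose $k$ by (1) with $a_t=t^{-1/2}$, or with any positive sequence $a_t=o(t^{-1/4})$. Then*
$$
\liminf_{N\to\infty}\mathbb P(\beta_p^{\rm MLE}\in I_N)\ge1-\alpha.
$$

**Relation to the Original Statement.** Theorem 2 of Burt et al. (2025b) takes $a_t=t^{-1/2}$, omits Assumptions 8 and 9, and writes a limit where we write a limit inferior. Read literally, that statement is false. Appendix B shows that a nominal 95% interval can have asymptotic coverage below 88% without Assumption 8, and at most 75% without Assumption 9. It also shows that the coverage probability need not converge. Under the printed assumptions alone, the following holds instead; the proof is in Appendix C.

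**Proposition 1.** *Take the setting of Theorem 1 without Assumptions 8 and 9. For every $\eta>0$, its conclusion holds if $\hat\sigma_p$ in (2) is replaced by $\sqrt2\,\hat\sigma_p+\eta/\sqrt k$.*

## 4 Discussion

The allowance $\tilde B_p$ absorbs the first-order bias exactly, so the tuning sequence only has to make the *squared* bias small relative to the noise. This is why any $a_t=o(t^{-1/4})$ works. Geometry beyond the triangle inequality enters only through the number of pairs of observations that share a nearest neighbor. Like the original guarantee, ours is asymptotic, concerns a fixed data-generating process, and does not address extrapolation.

## Appendix A: Proof of Asymptotic Coverage

Beyond calculus, elementary inequalities, and Slutsky's lemma, we use only the following result.

**Lyapunov Central Limit Theorem** (Billingsley, 1995, Theorem 27.3, with $\delta=2$). *For each $N$, let $Z_{N1},\dots,Z_{NN}$ be independent and centered, with total variance $\nu_N^2>0$. If $\nu_N^{-4}\sum_n\mathbb E Z_{Nn}^4\to0$, then $\nu_N^{-1}\sum_nZ_{Nn}$ converges in distribution to $\mathcal N(0,1)$.*

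### A.1 Preliminary Results

We first check that the neighbor sets grow in size and shrink in radius.

**Lemma 1.** *Under infill, $k\to\infty$, and $R\le a_{k-1}$ whenever $k\ge2$.*

*Proof.* If $k$ stayed at some value $t$ forever, infill would eventually place $t+1$ training points within $a_t$ of every target, and (1) would increase $k$. So $k\to\infty$. The bound on $R$ holds by (1) when $k$ first takes its current value. Adding training points while $k$ is unchanged cannot increase $R$. ∎

Next, the interval is well defined when $\hat A$ is close to $A^\star$.

**Lemma 2.** *Under Assumptions 1 and 7, $\tau$ is well defined and smooth near $A^\star$. Moreover, $w\neq0$, and $w_m=w_{m'}$ whenever $S^\star_m=S^\star_{m'}$.*

*Proof.* Strict concavity forces $X^\star$ to have full column rank and $\kappa$ not to be affine. Now $\kappa''(\theta)$ is the variance of the model at $\theta$. If it vanished anywhere, the base measure would be a point mass and $\kappa$ would be affine. Hence $\nabla^2K(\beta)=\sum_m\kappa''(X_m^{\star\mathsf T}\beta)X^\star_mX_m^{\star\mathsf T}$ is positive definite.

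It follows that a solution of $\nabla K(\beta)=X^{\star\mathsf T}A$ is the unique maximizer. By the inverse function theorem at $\beta^{\rm MLE}$, the map $\tau(A)=(\nabla K)^{-1}(X^{\star\mathsf T}A)$ exists and is smooth near $A^\star$. Differentiating gives $w=X^\star[\nabla^2K(\beta^{\rm MLE})]^{-1}e_p$, where $e_p$ is the $p$th coordinate vector. Both claims about $w$ follow. ∎

The last preliminary result verifies Assumption 8 for the usual spatial domains.

**Lemma 3.** *If $\mathcal S\subset\mathbb R^D$ has the Euclidean distance, or is a sphere in $\mathbb R^D$ with the great-circle distance, then Assumption 8 holds with $H=3^D+1$.*

*Proof.* The two distances give the same nearest neighbors on a sphere, so we treat the Euclidean case. Fix $j$. If $r\ge1$ other indices have location $S_j$, each selects $j$ with probability $1/r$. Together they contribute $1$.

Now take two indices $n\ne n'$, located away from $S_j$, that can both select $j$. Then $\|S_n-S_{n'}\|\ge\max(\|S_n-S_j\|,\|S_{n'}-S_j\|)$, so the angle at $S_j$ is at least $60^\circ$. The unit vectors from $S_j$ toward all such points are therefore at least $1$ apart. Open balls of radius $1/2$ around these vectors are disjoint and lie in a ball of radius $3/2$. Comparing volumes, there are at most $3^D$ of them. ∎

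### A.2 Accuracy of the Variance Estimate

For each $N$, fix the resolution of ties in $J_1,\dots,J_M$ that gives the lowest coverage. It suffices to treat this choice, so $\Psi$ is deterministic from here on. We take $N$ large enough that $k\ge2$.

Let $\epsilon_n=Y_n-f(S_n)$ and $\xi=\sqrt k\,\Psi\epsilon$. The covariance $\Sigma$ of $\xi$ and its estimate $\hat\Sigma=k\Psi\Lambda\Psi^{\mathsf T}$ have entries
$$
\Sigma_{mm'}=\frac1k\sum_{n\in J_m\cap J_{m'}}\rho^2(S_n)\in[0,B_Y],\qquad
\hat\Sigma_{mm'}=\frac1k\sum_{n\in J_m\cap J_{m'}}\Lambda_{nn}.
$$

**Lemma 4.** *Under infill and Assumptions 2–6 and 8, $\hat\Sigma-\Sigma\to0$ in mean square.*

*Proof.* Fix $m,m'$, let $T=J_m\cap J_{m'}$, and condition on $\zeta$. For $n\in T$, another member of $J_m$ lies within $2R$ of $S_n$. So $d(S_n,S_{\zeta(n)})\le2R$, and both points lie within $3R$ of $S_m^\star$. Since $R\to0$, continuity of $\rho^2$ and Minkowski's inequality give
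$$
\begin{aligned}
\mathbb E[\Lambda_{nn}\mid\zeta]&=\tfrac12\big\{\rho^2(S_n)+\rho^2(S_{\zeta(n)})+(f(S_n)-f(S_{\zeta(n)}))^2\big\}=\rho^2(S_n)+o(1),\\
\mathbb E[\Lambda_{nn}^2\mid\zeta]&\le\tfrac14(2C^{1/4}+2LR)^4=O(1),
\end{aligned}
$$
uniformly in $n\in T$ and $\zeta$. By the first line, $\hat\Sigma_{mm'}$ has conditional bias $o(1)$.

The terms $\Lambda_{nn}$ and $\Lambda_{n'n'}$ are conditionally independent unless $\{n,\zeta(n)\}$ meets $\{n',\zeta(n')\}$. Let $Q$ count the pairs $(n,n')\in T^2$ for which this happens. By the second line and Cauchy–Schwarz, $\hat\Sigma_{mm'}$ has conditional variance $O(Q/k^2)$.

Each of the cases $n'=n$, $n'=\zeta(n)$, and $n=\zeta(n')$ accounts for at most $k$ pairs. In the remaining case, $n\ne n'$ and $\zeta(n)=\zeta(n')$. Ties are broken independently, so
$$
\mathbb E Q\le3k+\sum_{n\in T}\sum_j\mathbb P(\zeta(n)=j)\sum_{n'\ne n}\mathbb P(\zeta(n')=j)\le(3+H)k.
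$$
Thus $\mathbb E(\hat\Sigma_{mm'}-\Sigma_{mm'})^2=o(1)+O(1/k)\to0$. ∎

### A.3 Proof of Theorem 1

*Step 1: Remove the bias.* Write
$$
\hat A-A^\star=b+\frac{\xi}{\sqrt k},\qquad b_m=\frac1k\sum_{n\in J_m}f(S_n)-f(S_m^\star).
$$
Lemma 1 gives $|b_m|\le LR=o(k^{-1/4})$. Also $\xi=O_{\mathbb P}(1)$, because $\Sigma$ is bounded. Hence $\|\hat A-A^\star\|=o_{\mathbb P}(k^{-1/4})$.

By Lemma 2, $\tau$ is smooth on a fixed closed ball around $A^\star$. We work on the event that $\hat A$ lies in this ball, whose probability tends to one. Then $\hat w=w+o_{\mathbb P}(1)$, and Taylor's theorem around $\hat A$ gives
$$
\hat\beta_p-\beta_p^{\rm MLE}=\hat w^{\mathsf T}(\hat A-A^\star)+O(\|\hat A-A^\star\|^2)=\hat w^{\mathsf T}b+\frac{w^{\mathsf T}\xi+o_{\mathbb P}(1)}{\sqrt k}.
$$
Since $f$ is $L$-Lipschitz, $|\hat w^{\mathsf T}b|\le\tilde B_p$ by the definition of $\tilde B_p$. Therefore
$$
\sqrt k\,\big(|\hat\beta_p-\beta_p^{\rm MLE}|-\tilde B_p\big)\le|w^{\mathsf T}\xi|+o_{\mathbb P}(1).\tag{3}
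$$

*Step 2: Normalize the noise.* We have $w^{\mathsf T}\xi=\sum_nu_n\epsilon_n$, where $u_n=k^{-1/2}\sum_{m:\,n\in J_m}w_m$. Its variance is
$$
\nu^2=w^{\mathsf T}\Sigma w=\sum_nu_n^2\rho^2(S_n).
$$
By Assumption 9, choose $m$ with $w_m^2\rho^2(S_m^\star)>0$. Since $R\to0$, for large $N$ the set $J_m$ meets $J_{m'}$ only if $S^\star_{m'}=S^\star_m$, and then $w_{m'}=w_m$. So $u_n^2\ge w_m^2/k$ for $n\in J_m$. By continuity of $\rho^2$, it follows that $\liminf\nu^2\ge w_m^2\rho^2(S_m^\star)>0$.

At most $Mk$ of the $u_n$ are nonzero, so
$$
\sum_n\mathbb E(u_n\epsilon_n)^4\le CM\|w\|_1^4/k\to0.\tag{4}
$$
By Lyapunov's theorem, $w^{\mathsf T}\xi/\nu$ converges in distribution to $Z\sim\mathcal N(0,1)$.

*Step 3: Compare with the width.* Lemma 4 and boundedness of $\Sigma$ give $k\hat\sigma_p^2=\hat w^{\mathsf T}\hat\Sigma\hat w=\nu^2+o_{\mathbb P}(1)$. So $\sqrt k\,\hat\sigma_p/\nu\to1$ in probability, and (3) yields
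$$
\frac{\sqrt k}{\nu}\big(|\hat\beta_p-\beta_p^{\rm MLE}|-\tilde B_p-z\hat\sigma_p\big)\le\frac{|w^{\mathsf T}\xi|}{\nu}-z+o_{\mathbb P}(1).
$$
The interval misses exactly when the left side is positive. The right side converges in distribution to $|Z|-z$, which has no atom at zero. Hence
$$
\limsup_{N\to\infty}\mathbb P(\beta_p^{\rm MLE}\notin I_N)\le\mathbb P(|Z|>z)=\alpha.\qquad∎
$$

## Appendix B: Counterexamples to the Unqualified Statement

Each example has one target, at the origin, with $P=1$, $\chi\equiv1$, $L=1$, $a_t=t^{-1/2}$, and $\alpha=0.05$. Infill and Assumptions 1–7 hold in each. We drop the subscript $p$. With one target, the supremum in (2) is attained at $g=d(\cdot,0)$, so
$$
\tilde B=\frac{|\hat w|}{k}\sum_{n\in J_1}d(S_n,0).
$$

**Counterexample 1 (A Hub).** *Let $\mathcal S=\ell^2$, with orthonormal basis $(\phi_n)$. Take $S_1=0$ and $S_n=4^{-n}\phi_n$ for $n\ge2$. Let every response be Bernoulli$(0.1)$, and fit logistic regression. Then Assumption 9 holds, but the limit superior of the coverage is below $0.88$.*

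*Proof.* Here $\tau$ is the logit function, and $\zeta(n)=1$ for every $n\ge2$. Condition on $Y_1=0$. Then $\Lambda_{nn}=Y_n/2$ for $n\ge2$, so $k\hat\sigma^2\to0.05w^2$ in probability. Also $\sqrt k\,\tilde B\le|\hat w|/\sqrt k\to0$ in probability.

The conditioning moves $\hat A$ by at most $1/k$. So the central limit theorem and a Taylor expansion give $\sqrt k(\hat\beta-\beta^{\rm MLE})\to\mathcal N(0,0.09w^2)$ in distribution. The conditional coverage therefore tends to $2\Phi(z\sqrt{5/9})-1<0.86$. The unconditional coverage is eventually at most $0.1+0.9\times0.86<0.88$. ∎

**Counterexample 2 (Vanishing Noise).** *Let $\mathcal S=[0,1]$ and $S_n=4^{-n}$. Let a response at $s$ be $\pm\sqrt s$ with equal probabilities, and fit least squares. Then Assumption 8 holds, but the coverage is eventually at most $3/4$.*

*Proof.* Here $\tau(A)=A$, $\beta^{\rm MLE}=0$, and $|Y_n|=2^{-n}$. We have $J_1=\{t,\dots,N\}$ with $t=N-k+1$. Lemma 1 gives $k\to\infty$ and $4^{-t}=R\to0$. Also $\zeta(n)=n+1$ for $n<N$, and $\zeta(N)=N-1$. In particular, $|Y_n-Y_{\zeta(n)}|\le3\cdot2^{-n}$.

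With probability $1/4$, the responses $Y_t,Y_{t+1},Y_{t+2}$ share a sign. On that event,
$$
2^tk|\hat\beta|\ge1+\frac12+\frac14-\sum_{j\ge3}2^{-j}=\frac32,\qquad
(2^tk\hat\sigma)^2\le\frac12\Big(\frac14+\frac1{16}+9\sum_{j\ge2}4^{-j}\Big)=\frac{17}{32}.
$$
Finally, $2^tk\tilde B\le\frac43\,2^{-t}\to0$. Since $z\sqrt{17/32}<1.43$, the interval misses on this event for all large $N$. ∎

**Counterexample 3 (Oscillating Coverage).** *Let $\mathcal S=[0,1]$, take standard normal responses, and fit least squares. Set $S_1=1$. For $j\ge2$, set $S_n=r_j$ on the block $(j-1)!<n\le j!$, where $r_j=(j!)^{-1/2}$ for even $j$ and $r_j=1/j!$ for odd $j$. Then Assumptions 8 and 9 hold, but the coverage does not converge.*

*Proof.* We have $r_j\le a_i$ for all $i\le j!$. Induction using (1) shows that $k\ge i$ after the $i$th point of block $j$ arrives. At $N=j!$, this gives $k\ge N(1-1/j)$. All but at most $N/j$ of the neighbors lie at $r_j$, and the others lie within $a_{k-1}$ of the target. Hence $\sqrt k\,\tilde B=\sqrt N\,r_j+o(1)$ along $N=j!$.

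Now $\sqrt k\,\hat\beta$ is standard normal, and $k\hat\sigma^2\to1$ in probability by Lemma 4. So the coverage tends to $2\Phi(z+1)-1$ along even $j$ and to $2\Phi(z)-1$ along odd $j$. ∎

## Appendix C: Proof of Coverage for the Widened Interval

*Proof of Proposition 1.* Fix all ties, including those in $\zeta$, to give the lowest coverage for each $N$. We keep the notation of Appendix A. The derivations of (3) and (4) used neither Assumption 8 nor Assumption 9.

Put $\Delta_n=f(S_n)-Y_{\zeta(n)}$, and define a diagonal matrix $\Lambda'$ by
$$
\Lambda'_{nn}=\epsilon_n^2+2\epsilon_n\Delta_n\le(\epsilon_n+\Delta_n)^2=2\Lambda_{nn}.
$$
Consider indices in $\bigcup_mJ_m$. The variables $\epsilon_n^2-\rho^2(S_n)$ are independent and centered, with variance at most $C$. The variables $\epsilon_n\Delta_n$ are centered, with variance at most $B_Y(B_Y+4L^2R^2)$. If $n'\notin\{n,\zeta(n)\}$, then $\epsilon_{n'}$ is independent of $(\epsilon_n,\Delta_n,\Delta_{n'})$, so $\epsilon_n\Delta_n$ and $\epsilon_{n'}\Delta_{n'}$ are uncorrelated. Each entry of $k\Psi\Lambda'\Psi^{\mathsf T}-\Sigma$ therefore has mean square $O(1/k)$, and
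$$
2k\hat\sigma_p^2\ge\hat w^{\mathsf T}(k\Psi\Lambda'\Psi^{\mathsf T})\hat w=\nu^2+o_{\mathbb P}(1).
$$
By (3), outside an event of vanishing probability, the widened interval can miss only if
$$
|w^{\mathsf T}\xi|>z(\nu+\eta)+o_{\mathbb P}(1).
$$
Since $\nu$ is bounded, every subsequence has a further subsequence along which $\nu$ converges. If the limit is positive, (4) and Lyapunov's theorem bound the limiting probability of this event by $\alpha$. If the limit is zero, Chebyshev's inequality shows that the probability tends to zero. So the limit superior of the miss probability is at most $\alpha$. ∎
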